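# pFedSAM Under Long Attacks: Secure Against Continuous Backdoors, Defeated by Intermittent Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning lets clients share a feature extractor while keeping their own heads. pFedSAM defends the extractor against backdoors by training it with sharpness-aware minimization (SAM). It was evaluated against attackers who join every round, on the premise that these are stronger. We ask how long its protection lasts, and prove that in the linear shared-representation model this premise is reversed. Let $\eta$ be the step size and $\varepsilon$ the weight of the malicious clients. Without SAM, the attack leaves a representation error of order $\varepsilon$. With SAM, a continuous attack achieves only $O(\eta\varepsilon)$. Under an explicit condition this holds forever: training uses up the entire safety margin of the SAM radius, but the erosion stops at the critical point. If the same attacker skips rounds at random, the protection expires after $\Theta((\eta\varepsilon)^{-2})$ rounds, and pFedSAM converges to the backdoored representation of the undefended method. Orthonormalizing the extractor at the server removes this weakness.

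## 1 Introduction

Federated learning (FL) trains a model on data that stays with the clients, which allows malicious clients to plant backdoors through their updates (Bagdasaryan et al., 2020). Keeping part of the model private reduces this risk (Qin et al., 2023). The pFedSAM method (Anonymous) goes further: each benign client fits a private linear head and then updates the shared extractor with SAM (Foret et al., 2021). Its authors attribute its robustness to flatness and test it against continuous attacks. Their convergence analysis does not include an attacker.

The two components of pFedSAM interact. If the extractor is doubled, every client halves its head and no prediction changes. SAM perturbs only the extractor, so its radius is now worth half as much. The strength of the defense therefore depends on a scale that no loss function controls. This suggests a question: *does the protection of pFedSAM wear out, and which attackers wear it out?*

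We answer it for linear extractors of any rank. We measure a backdoor by the angle between the learned and the clean representation, which bounds how far any trigger can move any benign prediction from its clean-model value. Our contributions are as follows.

- We prove that SAM with plain averaging reduces the effect of a continuous attack from $\Theta(\varepsilon)$ to $O(\eta\varepsilon)$. Under an explicit condition this holds for all time, and the extractor grows until the radius is within a factor $1+O(\eta)$ of the smallest one that resists the attack (Theorem 1).
- We prove that an attacker gains by participating less. If it joins each round with any fixed probability below one, the effect of SAM eventually vanishes, and we determine the lifetime up to constants. Random client sampling has the same effect (Theorem 2).
- We show that a normalization at the server gives permanent protection, even against adaptive attacks of bounded norm (Theorem 3).

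## 2 Background and Related Works

### 2.1 Personalized Federated Learning and SAM

pFedSAM builds on FedRep (Collins et al., 2021). We follow the linear analysis of FedRep in assuming isotropic inputs, exactly fitted heads and one extractor step per round. That analysis orthonormalizes the extractor in every round, whereas pFedSAM does not.

Several known ideas enter our argument. Sharpness can be changed by rescaling (Dinh et al., 2017). Updates orthogonal to the weights increase their norm (Salimans & Kingma, 2016), which tunes the effective step size (Arora et al., 2019). Normalized SAM oscillates around a minimum (Bartlett et al., 2023) and can act as a subgradient method on a nonsmooth virtual loss (Si & Yun, 2023). Nonsmooth losses can recover a subspace despite outliers (Maunu et al., 2019; Lerman et al., 2025). Our subject is the feedback between these effects: the oscillation that rejects the attack also weakens the defense.

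### 2.2 Backdoor Attacks in Federated Learning

Provable defenses usually rely on an explicit penalty (Li et al., 2019) or a robust aggregator. Toso et al. (2026) analyze the latter for shared representations. Our server only averages.

Lachnit et al. (2026) show that client-side defenses can be overcome by scaling up malicious updates. Partial participation is known to be harmful when it produces rounds with too many malicious clients (Allouah et al., 2024; Maric & Abbas, 2026). An attacker's absence, in contrast, normally makes its backdoor fade (Zhang et al., 2022). Our intermittent attacker uses the same data and update rule as the continuous one, and never has more weight in any round. To our knowledge, a separation in this direction has not been shown before.

## 3 pFedSAM Under a Long Backdoor Attack

### 3.1 Model and Algorithm

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\operatorname{dist}(B,B')$ be the sine of the largest principal angle between two column spaces. The clean extractor $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, and $B_\perp$ is an orthonormal basis of their complement.

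**Benign clients.** A client with true head $U\in\mathbb R^{k\times q}$ and isotropic inputs has excess squared loss $F(B,W)=\frac12\|BW-B^*U\|^2$. Given $B$, it fits $W=B^\dagger B^*U$ and computes $D=\nabla_BF(B,W)$. Its SAM gradient is

$$G(B;S)=\nabla_BF\Big(B+\rho\frac{D}{\|D\|},W\Big)=D+\rho\frac{DWW^\top}{\|D\|},\tag{1}$$

with $0/0=0$. This depends on $U$ only through $S=UU^\top$. Let $\nu$ be the distribution of $S$ over benign clients, and let $\bar S$ be its mean.

**Malicious clients.** A malicious client fits its head on poisoned examples $(x,\ell)$ and takes a plain gradient step. It therefore sends the gradient of $\min_W\frac12\mathbb E\|W^\top B^\top x-\ell\|^2$. Let $\Psi(B)$ be the average of these functions over malicious clients.

**Server.** In round $t$, the malicious clients have total weight $\varepsilon_t$ and the benign participants have distribution $\nu_t$. Averaging gives

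$$B_{t+1}=B_t-\eta G_t,\qquad G_t=(1-\varepsilon_t)\int G(B_t;S)\,d\nu_t+\varepsilon_t\nabla\Psi(B_t).\tag{2}$$

Setting $\rho=0$ gives FedRep.

### 3.2 Convergence Properties Under Attack

Fix any constant $K\ge2$.

**Assumption 1** (Benign heads). *We have $\|S\|_2\le K$ for $\nu$-almost every $S$, and $\int\|Sv\|^{-1}d\nu\le K$ for every unit vector $v$.*

Since $v^\top Sv\ge\|Sv\|^2/K$, Jensen's inequality gives $\bar S\succeq K^{-3}I$.

**Assumption 2** (Attack). *The function $\Psi$ is $C^2$ on full-rank matrices and depends only on the column space. Its first two derivatives have norm at most $K$ at matrices with orthonormal columns. The attack direction $a=-B_\perp^\top\nabla\Psi(B^*)$ satisfies $\|a\|\ge1/K$.*

**Assumption 3** (Initialization). *$B_0^\top B_0=I$ and $\operatorname{dist}(B_0,B^*)\le1-1/K$.*

We always require $0\le\varepsilon_t\le K\varepsilon$, and that $\nu_t$ is supported on $\{0\preceq S\preceq KI\}$ with mean $\bar S_t\succeq K^{-3}I$. We compare two schedules.

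- **Continuous attack:** $\varepsilon_t=\varepsilon$ and $\nu_t=\nu$ in every round.
- **Intermittent attack:** the pairs $(\varepsilon_t,\nu_t)$ are i.i.d., with $\mathbb E\varepsilon_t=\varepsilon$, $\operatorname{Var}\varepsilon_t\ge\varepsilon^2/K$ and $\mathbb E[\nu_t\mid\varepsilon_t]=\nu$.

The last term of (1) does not shrink as $D\to0$, so it can cancel a bounded attack. The radius needed for this is the *critical radius*

$$\rho_c(B)=\frac{\varepsilon}{1-\varepsilon}\max_{E\ne0}\frac{\langle a,E\rangle}{\int\|ESA^{-\top}\|\,d\nu},\qquad A=B^{*\top}B.$$

Doubling $B$ doubles $\rho_c(B)$. We consider radii that start with a safety margin:

$$(1+1/K)\,\rho_c(B^*)\le\rho\le K\varepsilon.\tag{3}$$

Since $K$ is arbitrary, the margin can be any fixed factor. Our all-time guarantee also uses the following condition, which says that the defense needs all $k$ feature directions.

**Assumption 4** (No spare feature). *For each unit $v\in\mathbb R^k$ there is an $E$ with $\|E\|=1$ and*

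$$\varepsilon\langle a,E\rangle-\rho\int\|ES(I-vv^\top)\|\,d\nu\ge\varepsilon/K.$$

Section 4 gives natural cases in which this holds for every radius.

In the statements below, the constants $c,C>0$ depend only on $K$ and $d$. The parameters $\eta,\varepsilon>0$ lie below a threshold that also depends only on $K$ and $d$, and no relation between them is needed. Put

$$t_1=\lceil C\eta^{-1}\log(1/(\eta\varepsilon))\rceil,\qquad s_t=\sqrt{1+(\eta\varepsilon)^2t}.$$

**Proposition 1** (No defense). *Under Assumptions 1–3, there is a matrix $B^\circ=B^*+B_\perp X^\circ$ with $X^\circ=\varepsilon a\bar S^{-1}+O(\varepsilon^2)$ such that FedRep under the continuous attack satisfies $\operatorname{dist}(B_t,B^\circ)\to0$. In particular, $\operatorname{dist}(B^\circ,B^*)=\Theta(\varepsilon)$.*

**Theorem 1** (Continuous attack). *Let Assumptions 1–3 and (3) hold, and let the attack be continuous.*

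*(i) Fix any $\Lambda>0$, on which the constants and the threshold may depend. Then*

$$\operatorname{dist}(B_t,B^*)\le C\eta\varepsilon\qquad\text{for }t_1\le t\le\Lambda(\eta\varepsilon)^{-2}.$$

*(ii) Under Assumption 4, this bound holds for all $t\ge t_1$, and*

$$\rho\le\liminf_{t\to\infty}\rho_c(B_t)\le\limsup_{t\to\infty}\rho_c(B_t)\le(1+C\eta)\rho.$$

**Theorem 2** (Intermittent attack). *Let Assumptions 1–3 and (3) hold, and let the attack be intermittent.*

*(i) For $t_1\le t\le c(\eta\varepsilon)^{-2}$, we have $\mathbb E\operatorname{dist}(B_t,B^*)^2\le C(\eta\varepsilon)^2$.*

*(ii) Suppose that the $k$-th singular value of $a$ satisfies $\sigma_k(a)\ge1/K$. There is an event $\mathcal E$ of probability at least $1-C(\eta\varepsilon)^2$ such that, for all $t\ge t_1$,*

$$\mathbb E\big[\operatorname{dist}(B_t,B^\circ)^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C\varepsilon^2}{\sqrt{1+(\eta\varepsilon)^2t}}.$$

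*On $\mathcal E$, all singular values of $B_t$ are $\Theta(\sqrt{s_t})$.*

Both theorems start from the identity

$$B_{t+1}^\top B_{t+1}=B_t^\top B_t+\eta^2G_t^\top G_t.\tag{4}$$

While $\rho>\rho_c(B_t)$, the iterates oscillate around the clean subspace, so the extractor grows. Under a constant attack the oscillation dies out just past the critical point, and the growth stops before an appreciable backdoor forms. Under a fluctuating attack the update never settles, and the growth continues.

The benign Hessian in $B$ has norm at most $K/\sigma_k(B)^2$. Thus, in Theorem 2, the loss becomes arbitrarily flat as the defense fails. In this model the protection comes from the normalization in SAM, and flatness weakens it.

**Theorem 3** (Repair). *Let Assumptions 1 and 3 hold, and let $\rho$ be below a threshold depending on $K$ and $d$. Replace $\varepsilon_t\nabla\Psi(B_t)$ in (2) by an arbitrary, adaptively chosen $\Delta_t$ with $\|\Delta_t\|\le c\rho$. If the server replaces each average $B'$ by $B'(B'^\top B')^{-1/2}$, then for all $t$,*

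$$\operatorname{dist}(B_t,B^*)\le C(e^{-c\eta t}+\eta\rho).$$

The proofs are in Appendix A.

## 4 Examples

**Benign heads.** Assumption 1 holds for any finite set of clients whose heads have rank $k$. For $2\le q<k$, it also holds for the population of uniformly random heads with orthonormal columns, because $\|Sv\|^2$ is then $\mathrm{Beta}(q/2,(k-q)/2)$.

**Permanent protection.** Assumption 4 is automatic when $k=1$. For general $k$, suppose that $\sigma_k(a)\ge1/K$ and that every $S$ is a multiple of $\bar S$, as when heads differ by scalings and label permutations. Take $E=E_0/\|E_0\|$ with $E_0=aww^\top$ and $w=\bar S^{-1}v$. The integral vanishes and $\langle a,E\rangle\ge\sigma_k(a)$, so Assumption 4 holds for every radius. After doubling $K$, it also holds for sufficiently small perturbations of such heads.

**BadNet attack.** Following Gu et al. (2019), let an attacker with centered isotropic inputs poison a fraction $\pi\in(0,1)$ of its data. It overwrites a patch of coordinates with a pattern $v$ and assigns a target label $\ell_0$. Let $\Pi$ project onto the patch, and let the attacker's head $U$ have rank $k$. At $v=0$ the input second moment is $\Sigma=I-\pi\Pi$, and

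$$W=(1-\pi)(B^{*\top}\Sigma B^*)^{-1}U,\qquad a=\pi B_\perp^\top\Pi B^*WW^\top.$$

So $a$ has rank $k$ whenever $B_\perp^\top\Pi B^*$ does. Since $a$ is rational in $(v,\ell_0)$, it then has rank $k$ for almost every pattern and target.

**Skipping rounds.** Consider an instance satisfying Assumption 4 and the rank condition. An attacker of weight $\varepsilon$ who joins every round obtains error $O(\eta\varepsilon)$ forever. If it joins each round independently with a fixed probability $p\in(0,1)$, Theorem 2 applies with mean weight $p\varepsilon$ and a larger $K$. The limiting error is then $\Theta(p\varepsilon)$, which is larger by a factor $\Omega(1/\eta)$.

**Client sampling.** Suppose one of $N$ clients is malicious, $N$ is large, and every benign client has $I/K\preceq S\preceq KI$. Sampling $rN$ clients uniformly, as pFedSAM does, gives $\varepsilon=1/N$ and $\operatorname{Var}\varepsilon_t=\varepsilon^2(1-r)/r$. Every fixed $r\in(0,1)$ therefore makes the attack intermittent.

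## 5 Conclusion

We have shown that fluctuations in the aggregated update consume the protection of pFedSAM. A continuous attack consumes only the safety margin, while an intermittent attack removes the whole defense. Evaluations should therefore include intermittent attackers and long horizons.

Our results concern linear extractors, population gradients, isotropic benign inputs, exact heads, one local step and attackers who do not run SAM. Assumption 1 excludes scalar heads when $k\ge2$. We have not run experiments, and we do not know whether Assumption 4 can be dropped for almost every initialization.

## A Convergence Analysis

### A.1 Notation

Choose coordinates in which $B^*=\binom I0$ and $B_\perp=\binom 0I$, and write $B=\binom A\Xi$. When $A$ is invertible, put

$$X=\Xi A^{-1},\quad J=\binom IX,\quad J_\perp=\binom{-X^\top}{I},\quad R=(I+X^\top X)^{-1},\quad Q=(AA^\top)^{-1}.$$

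Let $M=B^\top B=A^\top(I+X^\top X)A$. The singular values of $A$ lie between $(1+\|X\|_2^2)^{-1/2}$ and $1$ times those of $B$. For two extractors, $\operatorname{dist}(B,B')\le\|X-X'\|$.

Let $\psi(X)=\Psi(J)$, so that $\nabla\psi(0)=-a$. The matrix $JR^{1/2}$ has orthonormal columns and $\|R\|_2\le1$. Hence the first two derivatives of $\psi$ are bounded by $K$.

A subscript $+$ denotes the next round, and $\mathbb E_t$ conditions on all rounds before $t$. Constants $c_0,C_0$ depend only on $K,d$. Constants $c,C$, those in $O(\cdot)$, and the threshold for $\eta,\varepsilon$ may also depend on a parameter $\Gamma\ge2$. All of these may change from line to line.

### A.1.1 Useful Lemmas

**Lemma 1** (Exact dynamics). *With $T=RSR$, we have $G_t=J_\perp gA^{-\top}$, where*

$$g=(1-\varepsilon_t)\int\Big(XT+\rho\frac{XTQT}{\|J_\perp XTA^{-\top}\|}\Big)d\nu_t+\varepsilon_t\nabla\psi(X).\tag{5}$$

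*The fraction has norm at most $K\|A^{-1}\|_2$, and its inner product with $X$ is at least $\|XTA^{-\top}\|/\|J_\perp\|_2$. Identity (4) holds, and*

$$A_+=A+\eta X^\top gA^{-\top},\qquad\Xi_+=\Xi-\eta gA^{-\top}.\tag{6}$$

*For any fixed $X'$, writing $g'=(I+X'X^\top)g$,*

$$\|\Xi_+-X'A_+\|^2=\|\Xi-X'A\|^2-2\eta\langle X-X',g'\rangle+\eta^2\|g'A^{-\top}\|^2.\tag{7}$$

*Proof.* The fitted head is $W=A^{-1}RU$, and $BW-B^*U=J_\perp XRU$. Hence $D=J_\perp XTA^{-\top}$ and $WW^\top=A^{-1}TA^{-\top}$.

Invariance of $\Psi$ gives $B^\top\nabla\Psi(B)=0$, and the bottom block of $\nabla\Psi(B)$ is $\nabla\psi(X)A^{-\top}$. So $\nabla\Psi(B)=J_\perp\nabla\psi(X)A^{-\top}$. This proves (5) and (6).

The bounds on the fraction follow from $J_\perp^\top J_\perp\succeq I$ and $\langle X,XTQT\rangle=\|XTA^{-\top}\|^2$. Since $J^\top J_\perp=0$, we obtain (4). Finally, $\Xi_+-X'A_+=(X-X')A-\eta g'A^{-\top}$, which gives (7). $\square$

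**Lemma 2** (Bounded iterates). *Let $0\le\rho\le K\varepsilon$. There is a time $t_0=\lceil C_0\eta^{-1}\log(1/\varepsilon)\rceil$ with the following property for every schedule. If $t\ge t_0$ and $B_j$ has condition number at most $\Gamma$ for $t_0\le j<t$, then $A_t$ is invertible and*

$$\|X_t\|+\|g_t\|\le C\varepsilon,\qquad\|B_t\|_2^4\le1+C_0\eta+C_0(\eta\varepsilon)^2t.\tag{8}$$

*Proof.* By (4), $M\succeq I$. Whenever $\|X\|_2\le2K$, we therefore have $\|A^{-1}\|_2\le C_0$ and $R\bar S_tR\succeq c_0I$. By Lemma 1,

$$\|g-(1-\varepsilon_t)XR\bar S_tR\|\le C_0\varepsilon,\qquad\|g\|\le C_0(\|X\|+\varepsilon).$$

Up to an error $C_0\eta\varepsilon$, the matrix $\Xi_+$ thus equals $\Xi\big(I-\eta(1-\varepsilon_t)A^{-1}R\bar S_tRA^{-\top}\big)$. This, and (7) with $X'=0$, give

$$\|\Xi_+\|_2\le\big(1-c_0\eta/\|B\|_2^2\big)\|\Xi\|_2+C_0\eta\varepsilon,\tag{9}$$

$$\|\Xi_+\|^2\le\|\Xi\|^2-c_0\eta\|X\|^2+C_0\eta\varepsilon^2.\tag{10}$$

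*Up to time $t_0$.* Suppose that $\|\Xi\|_2\le1-1/(2K)$ and $M\preceq2I$ at all times before $t\le t_0$. At those times $A^\top A=M-\Xi^\top\Xi\succeq I/(2K)$, so $\|X\|_2\le2K$. By (9),

$$\|\Xi_t\|_2\le e^{-c_0\eta t}\|\Xi_0\|_2+C_0\varepsilon.$$

Summing (4) gives $\|M_t-I\|\le C_0\eta(1+\varepsilon^2\log(1/\varepsilon))\le C_0\eta$. Both suppositions therefore persist. At time $t_0$ we have $\|\Xi\|\le C_0\varepsilon$ and $M\preceq(1+C_0\eta)I$.

*After time $t_0$.* Suppose that $\|X_j\|\le1$ for $t_0\le j<t$. We have $\|X\|\ge\|\Xi\|/\|B\|_2$, and $\|B\|_2$ is nondecreasing. So (10) gives $\|\Xi_t\|\le C_0\varepsilon\|B_t\|_2$ by induction. One step at most doubles the condition number, so $\|\Xi_t\|\le C_0\Gamma\varepsilon\,\sigma_k(B_t)$. Hence $\sigma_k(A_t)\ge\sigma_k(B_t)/2$ and $\|X_t\|\le C\varepsilon\le1$. This proves the first bound in (8).

Summing (10) and using $t_0\ge1/\eta$ gives $\sum_{j=t_0}^{t-1}\|g_j\|^2\le C_0\varepsilon^2t$, with a constant independent of $\Gamma$. By (4),

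$$\operatorname{tr}M_+^2-\operatorname{tr}M^2=2\eta^2\|J_\perp gJ^\top\|^2+\eta^4\|G^\top G\|^2\le C_0\eta^2\|g\|^2.$$

Thus $\operatorname{tr}M_t^2\le k+C_0\eta+C_0(\eta\varepsilon)^2t$. Since $M_t\succeq I$, the second bound follows. $\square$

Now assume (3). Put $\beta=(1-\varepsilon)\rho/\varepsilon$, which lies in $[K^{-2},K]$, and define

$$\mathcal N_Q(y)=\beta\int\|ySQ^{1/2}\|\,d\nu,\qquad V_Q(y)=\tfrac12\langle y,y\bar S\rangle+\mathcal N_Q(y)-\langle a,y\rangle,$$

$$\delta(Q)=\max_{\|E\|=1}\big(\langle a,E\rangle-\mathcal N_Q(E)\big).$$

For $cI\preceq Q\preceq2I$, the function $\mathcal N_Q$ is a norm with $c\|y\|\le\mathcal N_Q(y)\le C\|y\|$, and $\delta$ is Lipschitz. We set $\nabla\mathcal N_Q(0)=0$. Since $\rho_c(B)/\rho=\max_E\langle a,E\rangle/\mathcal N_Q(E)$, the numbers $\delta(Q)$ and $\rho_c(B)/\rho-1$ have the same sign and agree up to constant factors. By (3),

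$$\delta(Q)\le-c_0\quad\text{whenever }\|Q-I\|\le c_0.\tag{11}$$

Lemmas 3–5 concern the continuous attack. Let $\tau$ be the first $t\ge t_0$ with $\|B_t\|_2>\Gamma$, or $\infty$ if there is none. Use the variables $y=XR/\varepsilon$ and $u=g/\varepsilon$. By Lemma 2, the iterates with $t_0\le t\le\tau$ lie in a region $\|y\|\le C$, $cI\preceq Q\preceq2I$.

**Lemma 3** (Reduced dynamics). *In this region, $u=\nabla V_Q(y)+e(y,Q)$ is bounded and is $C$-Lipschitz in $Q$. We have $e(0,Q)=0$ and, for $y\neq0$,*

$$\|\nabla\mathcal N_Q(y)-\nabla\mathcal N_Q(y')\|\le C\frac{\|y-y'\|}{\|y\|},\qquad\|e(y,Q)-e(y',Q)\|\le C\varepsilon\|y-y'\|.\tag{12}$$

*Along the iteration,*

$$y_+=y-\eta uQ+O\big(\eta\varepsilon^2\|u\|(\|y\|+\eta)\big),\qquad\|Q_+-Q\|\le C\eta\varepsilon^2\|y\|\|u\|.\tag{13}$$

*Proof.* The map $X\mapsto XR$ has derivative $\mathrm{Id}+O(\|X\|^2)$. So $X$ is a $C\varepsilon$-Lipschitz function of $y$ that vanishes at $0$. Define

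$$\Phi(Z,X,Q)=\frac{ZRQR}{\|J_\perp ZRQ^{1/2}\|}.$$

For $Z\ne0$ this is a smooth function of $(\widehat Z,X,Q)$, where $\widehat Z=Z/\|Z\|$, and these arguments range over a compact set. The fraction in (5) equals $\Phi(yS,X,Q)SR$. This gives boundedness and Lipschitz continuity in $Q$.

If $v$ is a top right singular vector of $y$, then $\|yS\|\ge\|y\|_2\|Sv\|$. For nonzero $y,y'$, Assumption 1 therefore gives

$$\int\|\widehat{yS}-\widehat{y'S}\|\,d\nu\le\int\frac{2\|(y-y')S\|}{\|yS\|}\,d\nu\le C\frac{\|y-y'\|}{\|y\|}.$$

Since $\nabla\mathcal N_Q(y)=\beta\int\Phi(yS,0,Q)S\,d\nu$, the first bound in (12) follows. Next,

$$e=\big[(1-\varepsilon)y\bar SR-y\bar S\big]+\big[\nabla\psi(X)+a\big]+\beta\int\big[\Phi(yS,X,Q)SR-\Phi(yS,0,Q)S\big]d\nu.$$

The first two brackets vanish at $y=0$ and are $C\varepsilon$-Lipschitz. The integrand is smooth in $(\widehat Z,X)$ and vanishes at $X=0$. It is therefore $C$-Lipschitz in $X$ and $C\|X\|$-Lipschitz in $\widehat Z$. As $\|X\|\le C\varepsilon\|y\|$, the second bound in (12) follows. For $y'=0$, both bounds hold because $\nabla\mathcal N_Q$ is bounded and the integrand is $O(\|X\|)$.

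Finally, (6) gives $A_+=(I+\eta X^\top gQ)A$ and

$$X_+-X=-\eta(I+XX^\top)gQ(I+\eta X^\top gQ)^{-1}.$$

Combining these with the derivative of $X\mapsto XR$ gives (13). $\square$

The standard analysis of the subgradient method gives accuracy $O(\sqrt\eta)$. The next lemma gives $O(\eta)$, uniformly across the critical point $\delta=0$.

**Lemma 4** (Fixed $Q$). *For $cI\preceq Q\preceq2I$, there is a point $z=z(Q)$ with*

$$c\,\delta(Q)\le\|z\|\le C\big(\max\{\delta(Q),0\}+\eta\big)$$

*and the following property. Suppose that $\|y_j\|\le C$ and $y_{j+1}=y_j-\eta\nabla V_Q(y_j)Q+\eta\xi_j$, with $\|\xi_j\|\le\omega\le1$. Then*

$$\|y_n-z\|\le C\big(e^{-c\eta n}(\|y_0\|+\|z\|)+\eta+\omega\big).$$

*Proof.* Changing variables to $yQ^{-1/2}$ removes the preconditioner and affects only constants. We may thus consider perturbed gradient steps on $V(y)=\frac12\langle y,Hy\rangle+\mathcal N(y)-\langle a,y\rangle$. Here $H$ is self-adjoint with spectrum in $[c,C]$, and $\mathcal N$ is a norm comparable to $\|\cdot\|$ that satisfies (12).

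We use Huber smoothing. Let $\widetilde{\mathcal N}=\mathcal N$ where $\mathcal N\ge b\eta$, and $\widetilde{\mathcal N}=(\mathcal N^2+b^2\eta^2)/(2b\eta)$ elsewhere. This function is convex, with gradient $\min\{1,\mathcal N/(b\eta)\}\nabla\mathcal N$. By (12), that gradient is $C/(b\eta)$-Lipschitz. Choose the constant $b$ so that the corresponding $\widetilde V$ is $(1/\eta)$-smooth. Then $y\mapsto y-\eta\nabla\widetilde V(y)$ is a $(1-c\eta)$-contraction. Let $z$ be its fixed point, so that $Hz+\nabla\widetilde{\mathcal N}(z)=a$.

Pairing this equation with a maximizer in the definition of $\delta$ gives $\delta\le C\|z\|$. If $\mathcal N(z)\ge b\eta$, pairing it with $z$ gives

$$\langle z,Hz\rangle=\langle a,z\rangle-\mathcal N(z)\le\delta\|z\|.\tag{14}$$

Otherwise $\|z\|\le C\eta$. This proves the bounds on $\|z\|$.

Each step has length at most $C\eta$. Choose $r=C\eta$ so that $\mathcal N(y)<b\eta$ implies $\|y_+\|\le r$, and define

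$$P(y)=\max\{\|y\|^2,r^2\}-2\langle y,z\rangle+\|z\|^2\ \ge\ \|y-z\|^2.$$

Let $b'$ be a large constant. There are three cases.

1. *$\|y_+\|>r$.* Then $\nabla V(y)=\nabla\widetilde V(y)$, so $\|y_+-z\|\le(1-c\eta)\|y-z\|+C\eta\omega$. Hence $P(y_+)\le(1-c\eta)P(y)+C\eta\omega^2$.
2. *$\|y_+\|\le r$ and $\|z\|\le b'(\eta+\omega)$.* Then $P(y_+)\le C(\eta+\omega)^2$.
3. *$\|y_+\|\le r$ and $\|z\|>b'(\eta+\omega)$.* Then $\|y\|\le C\eta$ and (14) applies. Since $\langle\nabla\mathcal N(y),z\rangle\le\mathcal N(z)$, we have $\langle\nabla V(y),z\rangle\le\langle H(y-z),z\rangle$. Therefore
$$P(y_+)-P(y)\le2\eta\langle\nabla V(y)-\xi,z\rangle\le-c\eta\|z\|^2.$$
As $P(y)\le C\|z\|^2$, we get $P(y_+)\le(1-c\eta)P(y)$.

By induction, $P(y_n)\le(1-c\eta)^nP(y_0)+C(\eta+\omega)^2$, which proves the claim. $\square$

**Lemma 5** (The erosion stops). *We have $\delta(Q_t)\le C\eta$ for $t_0\le t\le\tau$, and $\|y_t\|\le C\eta$ for $t_1\le t\le\tau$.*

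*Proof.* Write $\delta_t=\delta(Q_t)$ and $z_t=z(Q_t)$.

*Step 1: tracking.* Given $\theta\in(0,1/2]$, choose $n=\lceil C_\theta/\eta\rceil$ so that the factor $Ce^{-c\eta n}$ in Lemma 4 is at most $\theta/2$. For $t_0+n\le t\le\tau$, let $m_t=\max_{t-n\le j<t}\|y_j\|$.

By (13), $\|Q_j-Q_t\|\le C_\theta\varepsilon^2m_t$ on this window. By Lemma 3, Lemma 4 applies there with $Q=Q_t$ and $\omega\le C_\theta\varepsilon(m_t+\eta)$. For $\varepsilon$ small in terms of $\theta$, we obtain

$$\|y_t-z_t\|\le\theta(m_t+\|z_t\|)+C_1\eta,\qquad c_1\delta_t\le\|z_t\|\le C_1(\max\{\delta_t,0\}+\eta).\tag{15}$$

The constants $c_1\le1\le C_1$ do not depend on $\theta$. Fix $\theta=c_1/(120C_1)$.

Let $L\ge8C_1/c_1$ be a constant, to be fixed in Step 3. Let $t_*$ be the first time in $[t_0,\tau]$ with $\delta_t>2L\eta$, and let $t_*=\tau$ if there is none. By (13), $|\delta_{t+1}-\delta_t|\le C\eta\varepsilon^2\le\eta$. So $\delta_t\le3L\eta$ up to time $t_*$, and (15) gives $\|y_t\|\le m_t/2+7C_1L\eta$. By induction,

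$$\|y_t\|\le14C_1L\eta+C\,2^{-\lfloor(t-t_0)/n\rfloor}.$$

For a suitable constant in $t_1$, it follows that

$$\max\{m_t,\|y_t\|\}\le15C_1L\eta\qquad(t_1\le t\le t_*).\tag{16}$$

For $t_0\le t\le t_1$, (8) shows that $t<\tau$ and that $Q_t$ is close to $I$. Then $\delta_t<0$ by (11).

*Step 2: past the critical point, the iterate avoids the origin.* Suppose that $t_0\le t<t_*$ and $\delta_t\ge L\eta$. Then $t>t_1$, and (15) and (16) give

$$\|y_t\|\ge\tfrac12c_1L\eta-15\theta C_1L\eta-C_1\eta\ge\tfrac14c_1L\eta.$$

*Step 3: away from the origin, the update contracts.* Take $t$ as in Step 2. Since $\|y_{t+1}-y_t\|\le C\eta$, for large $L$ both points lie in an open ball on which $\|y\|\ge c_1L\eta/8$. By (12), we can fix $L$ so that $\nabla V_{Q_t}$ is $1/(2\eta)$-Lipschitz on this ball. Hence

$$\nabla V_{Q_t}(y_{t+1})-\nabla V_{Q_t}(y_t)=\mathcal H(y_{t+1}-y_t)$$

for a self-adjoint $\mathcal H$ with spectrum in $[c,1/(2\eta)]$. To obtain $\mathcal H$, average the Hessian of a mollification along the segment and take a limit point. Lemma 3 and (16) now give

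$$u_{t+1}=u_t-\eta\mathcal H(u_tQ_t)+O(\eta\varepsilon\|u_t\|).$$

The operator $w\mapsto\mathcal H(wQ_t^{1/2})Q_t^{1/2}$ is self-adjoint with spectrum in $[c,1/\eta]$. Also $\|Q_{t+1}-Q_t\|\le C\eta\varepsilon^2$. Therefore

$$\|u_{t+1}Q_{t+1}^{1/2}\|\le(1-c\eta+C\eta\varepsilon)\|u_tQ_t^{1/2}\|\le(1-c\eta/2)\|u_tQ_t^{1/2}\|.$$

*Step 4: the interval $[L\eta,2L\eta]$ cannot be crossed.* Suppose that $t_*<\infty$ and $\delta_{t_*}>2L\eta$. Let $j\ge t_0$ be the earliest time such that $\delta_t\ge L\eta$ throughout $[j,t_*]$. Then $j>t_1$ and $\delta_j\le L\eta+C\eta\varepsilon^2$. Step 3 gives $\sum_{t=j}^{t_*-1}\|u_t\|\le C/\eta$. By (13) and (16),

$$\delta_{t_*}\le\delta_j+C\eta\varepsilon^2\sum_{t=j}^{t_*-1}\|y_t\|\|u_t\|\le L\eta+C\eta\varepsilon^2<2L\eta.$$

This is a contradiction. So $\delta_t\le2L\eta$ up to time $\tau$, and (16) completes the proof. $\square$

### A.2 Detailed Proofs

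**Proof of Proposition 1.** Let $f(X)=(1-\varepsilon)XR\bar SR+\varepsilon\nabla\psi(X)$. On a ball $\|X\|\le r_0\le1$, the map $f(X)-X\bar S$ has Lipschitz constant $C_0(r_0^2+\varepsilon)$, and it equals $-\varepsilon a$ at $0$. Fix a small constant $r_0$. By the contraction principle, $f$ has a unique zero $X^\circ=\varepsilon a\bar S^{-1}+O(\varepsilon^2)$ in this ball. On the same ball,

$$\|f(X)\|\le C_0\|X-X^\circ\|,\qquad\langle X-X^\circ,(I+X^\circ X^\top)f(X)\rangle\ge c_0\|X-X^\circ\|^2.\tag{17}$$

For FedRep, $g=f(X)$. Put $Z_t=\|(X_t-X^\circ)A_t\|^2$, so that $Z_{t_0}\le C_0\varepsilon^2$. While the condition number is at most $2$, Lemma 2, (7) and (17) give

$$Z_{t+1}\le Z_t-c_0\eta\|X_t-X^\circ\|^2.$$

Hence $\sum_{t\ge t_0}\|X_t-X^\circ\|^2\le C_0\varepsilon^2/\eta$ over this period, and (4) gives $M_t\preceq(1+C_0\eta)I$. The condition number therefore never exceeds $2$. The sum is then over all $t\ge t_0$, so $X_t\to X^\circ$. $\square$

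**Proof of Theorem 1.** (i) Choose $\Gamma\ge2$ with $\Gamma^4>1+C_0+C_0\Lambda$, where $C_0$ is the constant in (8). Then $\tau>\Lambda(\eta\varepsilon)^{-2}$. Lemma 5 gives $\operatorname{dist}(B_t,B^*)\le\|X_t\|\le2\varepsilon\|y_t\|\le C\eta\varepsilon$.

(ii) Take $\Gamma=8K^3$ and suppose that $\tau<\infty$. Then $Q_\tau\preceq(1+C\varepsilon^2)I$, and $Q_\tau$ has a unit eigenvector $v$ with eigenvalue at most $2/\Gamma^2$. For the matrix $E$ of Assumption 4,

$$\mathcal N_{Q_\tau}(E)\le\frac\rho\varepsilon\int\|ES(I-vv^\top)\|\,d\nu+C\varepsilon^2+\frac{2K^2}{\Gamma}.$$

Hence $\delta(Q_\tau)\ge1/(2K)$, contrary to Lemma 5. So $\tau=\infty$, and Lemma 5 gives the distance bound and the upper bound on $\rho_c$.

Since $M_t$ is bounded, (4) implies $u_t\to0$. At $y=0$ we have $u=-a$, so $y_t\ne0$ for large $t$. By Lemma 3,

$$\langle u_t,y_t\rangle\ge(c-C\varepsilon)\|y_t\|^2-\delta(Q_t)\|y_t\|.$$

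Thus $\delta(Q_t)\ge-\|u_t\|\to0$, which gives $\liminf\rho_c(B_t)\ge\rho$. $\square$

**Proof of Theorem 2.** (i) Take $\Gamma=2$ and $t_0\le t\le c(\eta\varepsilon)^{-2}$, with $c$ small. By (8) and induction, the condition number stays below $2$ and (11) applies. Lemma 1 gives

$$\langle X,\mathbb E_tg\rangle\ge\varepsilon\big(\mathcal N_Q(X)-\langle a,X\rangle\big)-C\varepsilon\|X\|^2\ge c\varepsilon\|\Xi\|.$$

We now use the drift argument of Hajek (1982). Let $h_t=\|\Xi_t\|/(\eta\varepsilon)$. By (6) and (7),

$$|h_{t+1}-h_t|\le C,\qquad\mathbb E_th_{t+1}^2\le h_t^2-ch_t+C.$$

Since $h_{t+1}-h_t\le(h_{t+1}^2-h_t^2)/(2h_t)$, the drift of $h_t$ is at most $-c$ whenever $h_t$ exceeds a constant. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find a constant $\gamma>0$ with

$$\mathbb E_te^{\gamma h_{t+1}}\le(1-c)e^{\gamma h_t}+C.$$

As $h_{t_0}\le C/\eta$, we have $\mathbb Ee^{\gamma h_t}\le C$ once $t\ge t_0+C/\eta$. This proves (i).

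(ii) Let $\kappa\in(0,1/4]$ be chosen below, and let $\tau'$ be the first $t\ge t_0$ with $\lambda_{\min}(M_t)<\kappa s_t$. Apply Lemma 2 inductively with $\Gamma^2=C_0/\kappa$. For $t_0\le t<\tau'$, it gives

$$\kappa s_tI\preceq M_t\preceq C_0s_tI,\qquad\|X_t\|+\|g_t\|\le C\varepsilon.\tag{18}$$

*The extractor grows in every direction.* Let $\bar g=O(\varepsilon)$ be the integral in (5), taken against $\nu$. Then

$$\mathbb E_t[g\mid\varepsilon_t]=\bar g+\varepsilon_t(\nabla\psi(X)-\bar g),\qquad\nabla\psi(X)-\bar g=-a+O(\varepsilon).$$

For every vector $v$, it follows that

$$\mathbb E_t\|gv\|^2\ge\operatorname{Var}(\varepsilon_t)\,\|(\nabla\psi(X)-\bar g)v\|^2\ge\frac{\varepsilon^2\|v\|^2}{4K^3}.$$

We have $G^\top G\succeq A^{-1}g^\top gA^{-\top}$ and $s_{t+1}-s_t\le(\eta\varepsilon)^2/(2s_t)$. Therefore

$$\mathbb E_t[M_{t+1}-M_t]\succeq\frac{c_2(\eta\varepsilon)^2}{s_t}I\succeq2c_2(s_{t+1}-s_t)I.$$

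The constant $c_2$ comes from the upper bound on $M_t$ in (18), so it does not depend on $\kappa$. Fix $\kappa=\min\{c_2,1/4\}$.

Let $\zeta_t=(M_{t+1}-\mathbb E_tM_{t+1})\mathbf 1_{\{t<\tau'\}}$. These are martingale differences with $\|\zeta_t\|\le C(\eta\varepsilon)^2/s_t$. Since $M_{t_0}\succeq I$ and $s_{t_0}\le2$,

$$M_t\succeq2\kappa s_tI+\sum_{j=t_0}^{t-1}\zeta_j\qquad(t_0\le t\le\tau').$$

As in the Hájek–Rényi inequality, summation by parts bounds the norm of the last sum by $2s_t\sup_m\|\sum_{j=t_0}^m\zeta_j/s_j\|$. So $\tau'<\infty$ forces this supremum to be at least $\kappa/2$. Doob's maximal inequality gives

$$\mathbb P(\tau'<\infty)\le C\sum_{t\ge0}\frac{(\eta\varepsilon)^4}{s_t^4}\le C(\eta\varepsilon)^2.$$

Set $\mathcal E=\{\tau'=\infty\}$. The claim on singular values is (18).

*Convergence to the backdoored representation.* For $t_0\le t<\tau'$, we have $\|A^{-1}\|_2^2\le C/s_t$. Lemma 1 then gives $\mathbb E_tg=f(X)+O(\varepsilon/\sqrt{s_t})$. Let $Z_t=\|(X_t-X^\circ)A_t\|^2$ as before. By (7), (17) and Young's inequality,

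$$\mathbb E_tZ_{t+1}\le Z_t-c\eta\|X_t-X^\circ\|^2+\frac{C\eta\varepsilon^2}{s_t}\le\Big(1-\frac{c\eta}{s_t}\Big)Z_t+\frac{C\eta\varepsilon^2}{s_t}.$$

By induction, $\mathbb E[Z_t\mathbf 1_{\{t\le\tau'\}}]\le C\varepsilon^2$. On $\mathcal E$ we have $\operatorname{dist}(B_t,B^\circ)^2\le\|X_t-X^\circ\|^2\le CZ_t/s_t$, which completes the proof. $\square$

**Proof of Theorem 3.** Now $M=I$ in every round. Let $g$ denote the benign part of (5). Since $B^\top B'=I-\eta B^\top\Delta_t$, we have $\sigma_k(B')\ge1-\eta\|\Delta_t\|$. Normalization therefore multiplies either norm of the bottom block by at most $1+2\eta\|\Delta_t\|$.

The derivation of (9) gives $\|\Xi_+\|_2\le(1-c\eta)\|\Xi\|_2+C\eta\rho$. For small $\rho$, the bound $\|\Xi\|_2\le1-1/K$ thus persists.

We have $\int\|XTA^{-\top}\|\,d\nu_t\ge\|XR\bar S_tRA^{-\top}\|$, so Lemma 1 gives

$$\langle X,g\rangle\ge c_3(\|\Xi\|^2+\rho\|\Xi\|),\qquad\|g\|\le C(\|\Xi\|+\rho),$$

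where $c_3$ depends only on $K,d$. Suppose that $\|\Delta_t\|\le c_3\rho/2$. Expanding the square as in (7) and then normalizing yields

$$\|\Xi_+\|^2\le(1-c\eta)\|\Xi\|^2-c\eta\rho\|\Xi\|+C\eta^2\rho^2.$$

If $\|\Xi\|\ge(C/c)\eta\rho$, then $\|\Xi_+\|^2\le(1-c\eta)\|\Xi\|^2$. Otherwise $\|\Xi_+\|=O(\eta\rho)$. Since $\operatorname{dist}(B,B^*)\le\|\Xi\|$, the theorem follows. $\square$
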